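# Queueing Delay Minimization in Fluid Networks under an Overload of Unknown Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost in queueing delay of not knowing when a network overload will end. We consider initially empty fluid networks with any topology, any number of separately queued traffic classes, and convex scheduling constraints. A single overload raises arrival rates or lowers capacities by constant amounts for an unknown time. The network then returns to a known normal state with spare capacity. We construct a policy that keeps its link rates constant until it sees the overload end. For every duration, its average delay is at most
$$\Big(\frac{\pi+2}{4}\Big)^2=1.652\ldots$$
times that of the best dynamic policy that knows the duration. No extra capacity is needed, and the same bound can be achieved for the largest average delay of a class. The constant is exact: no deterministic or randomized policy guarantees a smaller one, even over $1\times N$ networks. For average delay, we also show that constant rates achieve the best possible ratio in each individual network. A queue-based policy matches them asymptotically without knowing the arrival rates of the overload. No universal constant exists if the normal state is unknown, or if the degraded conditions change over time.

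## I. Introduction

A network is overloaded when it cannot carry the traffic offered to it, either because demand has surged or because capacity has been lost. Overload is temporary, but the operator seldom knows when it will end. Earlier work has studied how to balance the resulting backlog [2], how to avoid throughput collapse [3], how to share throughput among users [4], and how to return quickly to normal operation [5].

The subject of this paper is *queueing delay*. Wu, Wu and Modiano [1] considered single-hop and multi-stage fluid networks in which a packet may leave at any egress node it can reach. They showed that, among static policies, rate-proportional link rates minimize both the average delay and the maximum ingress delay. The same rates are optimal for every duration of the overload. They left multi-hop networks open, and their result raises two further questions. Is anything lost by using static rates? Can one policy still serve every duration when packets have their own destinations, or when links interfere?

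Existing theory does not answer these questions. With one destination and independent links, a single flow over time minimizes the total backlog at every instant [6]–[9]. With several classes, the optimum is given by a continuous linear program whose input includes the future [10]. For arbitrary unknown arrivals, no online policy has a bounded competitive ratio for average delay, even in a switch [11], [12], and positive results use extra capacity [13]. Flows that are approximately optimal for all horizons were studied in [14], but there the input is known in advance.

A small example shows the difficulty. An ingress node feeds two egress nodes over links of capacities $8$ and $4$, of which one may be active at a time. Traffic for the two egress nodes arrives at rates $2$ and $1$, and their service rates are $4$ and $5/4$. For a time $T$, the link capacities fall to $2$ and $1$. Holding back the second class creates less backlog, but that backlog drains slowly afterwards. The optimal schedule holds back the second class until time $3T/7$ and the first class from then on, for a total waiting time of $\frac{19}{14}T^2\approx1.36\,T^2$. This schedule is not static, and it depends on $T$. By Theorem 1 below, the best guarantee for all $T$ without knowledge of $T$ is $\frac{71}{48}T^2\approx1.48\,T^2$.

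We determine how large this gap can be. The setting is an initially empty fluid network with per-class queues, one overload with constant conditions, and a known normal state with spare capacity. Our contributions are as follows.

(i) We prove that static rates give the best competitive ratio for average delay among all deterministic and randomized policies that do not know the duration. We also give a necessary and sufficient condition for a deterministic policy to attain this ratio (Theorem 1).

(ii) We convert any schedule designed for a known duration into a static policy that works for all durations. The conversion increases the delay of every class by a factor of at most $((\pi+2)/4)^2$ (Theorem 2). We show that this constant cannot be improved (Theorem 3). These two theorems are the main result.

(iii) We give a queue-based policy that asymptotically matches the best static policy. It tolerates initial backlog and random arrivals, and does not use the arrival rates of the overload (Theorem 4).

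(iv) We show that the ratio for average delay is $1$ in single-commodity networks with independent links. We also show that it is unbounded if the normal state is unknown or the degraded conditions vary (Propositions 1 and 2).

Some of the ideas have precedents. Averaging a flow over time into a static flow appears in [15], and averaging over a logarithmic scale of horizons is standard in online bidding [16]. The order in which our recovery clears backlog was suggested by Klimov's index rule [17]. The queue-based policy combines descent on a fluid value function [18] with periodic review [19].

Section II defines the model. Section III treats static policies, and Section IV treats queue-based policies. Section V discusses a special case and the role of the assumptions.

## II. Models, Definitions and Problem Formulation

### A. Network Models: Topology and Dynamics

We use the fluid form of the constrained queueing network of [20]. There are finitely many queues, each with an unlimited buffer, and they are partitioned into *classes*. A class may consist of the packets with a given ingress node, a given destination, or both. A *link* moves fluid from a queue to another queue of the same class, or out of the network. Let $R$ be the matrix whose column for a link has $+1$ at its tail queue and $-1$ at its head queue, if there is one.

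A *state* is a pair $(\lambda,\mathcal C)$. The vector $\lambda\ge0$ lists the external arrival rates at the queues. The set $\mathcal C$ contains the allowed link rate vectors. It is nonempty, compact, convex and closed downward in the nonnegative orthant. This covers physical links shared by several classes, egress service rates, routing restrictions, and time sharing among interfering links.

A *trajectory* is a Lipschitz backlog function $q$ that satisfies
$$\dot q(t)=\lambda-Rg(t),\qquad g(t)\in\mathcal C,\qquad q(t)\ge0 \tag{1}$$
for almost every $t$. Equivalently, $q\ge0$ and $q(t)-q(s)\in(t-s)(\lambda-R\mathcal C)$ whenever $s<t$. Trajectories are therefore closed under averaging, under the rescaling $q(t)\mapsto\alpha q(t/\alpha)$, and under locally uniform limits. By the Arzelà–Ascoli theorem, any sequence of trajectories with bounded initial values has a locally uniformly convergent subsequence.

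Vector inequalities are componentwise, and $|x|$ denotes the $\ell_1$ norm.

### B. Network Overload

The network starts empty. It is in the *overload state* $(\lambda^1,\mathcal C^1)$ during $[0,T)$ and in the *normal state* $(\lambda^0,\mathcal C^0)$ afterwards. We make three assumptions.

- **(A1)** Overload only makes conditions worse: $\lambda^1\ge\lambda^0$ and $\mathcal C^1\subseteq\mathcal C^0$.
- **(A2)** The overload traffic cannot be carried: $\lambda^1\notin R\mathcal C^1$.
- **(A3)** The normal state has spare capacity: for some $\varepsilon>0$, we have $\lambda^0+d\in R\mathcal C^0$ for all $d\ge0$ with $|d|\le\varepsilon$.

The constant in our main result does not depend on $\varepsilon$.

### C. Queueing Delay Characterization

Let $W_i$ be the integral over $[0,\infty)$ of the backlog of class $i$. This is the total waiting time of the class, whatever the order of service. Let $W=\sum_iW_i$, and let $\Lambda_i$ be the total arrival rate of class $i$ in the overload state, which we take to be positive. Our metrics are
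$$\bar D_{\rm avg}=\frac{W}{T\sum_i\Lambda_i},\qquad \bar D_{\max}=\max_i\frac{W_i}{T\Lambda_i}.$$
With $\lambda^0=0$ and one class per ingress node, these are the average delay and the maximum ingress delay of [1]. With $\lambda^0\neq0$, they also count the waiting that the overload imposes on later packets.

A *recovery* from a backlog $x\ge0$ is a trajectory of the normal state that starts at $x$. Define the recovery cost
$$V(x)=\min\Big\{\int_0^\infty|q(t)|\,dt:\ q\text{ is a recovery from }x\Big\}.$$

**Lemma 1.** *The minimum is attained. The function $V$ is convex and continuous, and $V(\alpha x)=\alpha^2V(x)$ for $\alpha\ge0$. Moreover, $\sqrt V$ is subadditive and $V(x)\le|x|^2/(2\varepsilon)$.*

The proof is in Appendix A.

### D. Problem Formulation

A *clairvoyant* policy knows $T$ and may choose any trajectory. By compactness and Fatou's lemma, the clairvoyant optimum of each metric is attained. By rescaling, it is proportional to $T$, and the least total waiting time is $W^*T^2$ for a constant $W^*$. Assumption (A2) gives $W^*>0$.

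An *online* policy knows both states, but learns $T$ only at time $T$. It consists of one trajectory of the overload state, which it follows until the overload ends, and of a recovery for each $T$. It is *static* if its link rates are constant during the overload. Unlike in [1], the rates may change during the recovery. A *randomized* policy draws an online policy at random, independently of $T$, and is judged by its expected delay.

The *competitive ratio* of an online policy is the supremum over $T>0$ of its delay divided by the clairvoyant optimum. We seek to minimize this ratio.

## III. Static Min-Delay Policy Design

We first find the best online policy in a given network. We then bound its competitive ratio in all networks, and show that the bound is exact.

### A. The Optimal Online Policy

During the overload, $q(t)/t$ lies in the compact convex set
$$\mathcal U=\{u\ge0:\ u=\lambda^1-Rg\text{ for some }g\in\mathcal C^1\}.$$
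A static policy has $q(t)=tu$ for some $u\in\mathcal U$. With an optimal recovery, its total waiting time is $G(u)T^2$, where
$$G(u)=\tfrac12|u|+V(u). \tag{2}$$
Let $G^*$ be the minimum of $G$ over $\mathcal U$, and let $\mathcal U^*$ be the set of minimizers.

All points of $\mathcal U^*$ have the same value of $V$, and hence the same norm. Indeed, if $u,v\in\mathcal U^*$ had $V(u)\ne V(v)$, Lemma 1 would give
$$V\Big(\frac{u+v}2\Big)\le\Big(\frac{\sqrt{V(u)}+\sqrt{V(v)}}2\Big)^2<\frac{V(u)+V(v)}2,$$
and the midpoint would have a smaller value of $G$. Fix $u^*\in\mathcal U^*$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Every deterministic or randomized online policy satisfies, for all $T_0>0$ and $L>1$,*
$$\sup_{T_0\le T\le LT_0}\frac{\mathbb E\,W}{T^2}\ \ge\ \frac{2\ln L}{1+2\ln L}\,G^*.$$
*Hence the least competitive ratio for $\bar D_{\rm avg}$ is $G^*/W^*$, and a static policy attains it.*

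*(b) A deterministic online policy attains this ratio if and only if $q(t)/t\in\mathcal U^*$ at all times $t>0$ of the overload and all its recoveries are optimal.*

*Proof.* Let $q$ be the mean trajectory of the policy in the overload state. Put
$$u(T)=\frac{q(T)}T\in\mathcal U,\qquad I(T)=\frac1{T^2}\int_0^T|q(t)|\,dt.$$
Then $TI'(T)=|u(T)|-2I(T)$. Since $V$ is convex, Jensen's inequality gives
$$\frac{\mathbb E\,W}{T^2}\ \ge\ I(T)+V(u(T))\ =\ G(u(T))-\tfrac12TI'(T). \tag{3}$$

(a) Suppose the left side of (3) is at most $\gamma$ on $[T_0,LT_0]$. On this interval, $0\le I\le\gamma$ and $TI'(T)\ge2(G^*-\gamma)$. Integrating against $dT/T$ gives $\gamma\ge2(G^*-\gamma)\ln L$, which is the stated bound. Letting $L\to\infty$ shows that no ratio is below $G^*/W^*$. The static policy with $q(t)=tu^*$ attains this value.

(b) If the two conditions hold, then $|q(t)|=t|u^*|$ and $V(q(T))=T^2V(u^*)$, so $W=G^*T^2$.

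Conversely, suppose $W\le G^*T^2$ for every $T$. By (3),
$$\tfrac12TI'(T)\ \ge\ G(u(T))-G^*\ \ge\ 0. \tag{4}$$
Thus $I$ is nondecreasing, and it is bounded. There are therefore sequences $T\to0$ and $T\to\infty$ along which $TI'(T)\to0$. Along both, (4) forces every limit point of $u(T)$ into $\mathcal U^*$. Hence
$$I(T)=\tfrac12\big(|u(T)|-TI'(T)\big)\to\tfrac12|u^*|$$
along both sequences. So $I$ is constant, and (4) gives $u(T)\in\mathcal U^*$ for all $T$. Equality must then hold in (3), so every recovery is optimal. ∎

Static rates therefore lose nothing when the duration is unknown. Even knowing the duration within a factor $L$ improves the guarantee by a factor of at most $1+1/(2\ln L)$.

As an illustration, suppose the classes recover independently at spare rates $\nu_j$, so that $V(u)=\sum_ju_j^2/(2\nu_j)$. Suppose also that, apart from $u\ge0$, the only binding constraint is $\sum_jp_ju_j\ge1$. Then (2) is minimized by
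$$u_j=\nu_j\big(\beta p_j-\tfrac12\big)^+$$
for a multiplier $\beta$. With equal $p_j$, backlog is assigned in proportion to the spare rates. This parallels the condition at the egress layer in [1].

### B. General Multi-Hop Networks

We now compare static policies with clairvoyant ones. Throughout, let
$$r=\frac{\pi+2}4.$$

**Theorem 2.** *Assume (A1)–(A3). Let $g^\circ$ be any schedule for an overload of duration $1$, and let $q^\circ$ be its trajectory. There is a static policy with overload link rates*
$$\bar g=\int_0^1w(s)\,g^\circ(s)\,ds,\qquad w(s)=r\sin\Big(\min\Big\{\frac\pi2,\ 2r(1-s)\Big\}\Big), \tag{5}$$
*whose trajectory satisfies, for every duration $T$ and in every queue,*
$$\int_0^\infty q(t)\,dt\ \le\ r^2\,T^2\int_0^\infty q^\circ(s)\,ds. \tag{6}$$
*In particular, for each of $\bar D_{\rm avg}$ and $\bar D_{\max}$, some static policy has competitive ratio at most $r^2$. Thus $G^*\le r^2W^*$.*

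The policy can be pictured as a mixture of small copies of the given schedule, each frozen at a different point of its overload phase. When the overload ends, the most advanced copy resumes. The others catch up with it in order, and then move with it. The weights in (5) charge every instant of $q^\circ$ after time $1/(2r)$ equally.

Replaying part of the overload phase during the recovery calls for arrivals that no longer occur. The next lemma removes them. Its proof is in Appendix B.

**Lemma 2.** *Let $\tilde q\ge0$ be Lipschitz and satisfy $\dot{\tilde q}(t)=\tilde\lambda(t)-R\tilde g(t)$, where $\lambda^0\le\tilde\lambda(t)\le\lambda^1$ and $\tilde g(t)\in\mathcal C^0$. Then there is a recovery $q$ with the same initial backlog such that $q\le\tilde q$ at all times.*

*Proof of Theorem 2.* For $0\le\varphi<\pi/2$, define
$$a(\varphi)=1-\frac{\varphi}{2r},\qquad b(\varphi)=a(\varphi)+\frac{\tan\varphi}{2r},\qquad t(\varphi)=\frac12+\frac1{2\cos\varphi}.$$
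The function $a$ decreases from $1$ to $1/(2r)$. The functions $b$ and $t$ increase from $1$ to $\infty$, with
$$b'(\varphi)=\frac{\tan^2\varphi}{2r},\qquad t'(\varphi)=\frac{\sin\varphi}{2\cos^2\varphi}. \tag{7}$$

**Step 1: the overload.** For $s\in[0,1]$, the weight $w(s)$ is the integral of $r\cos\psi$ over those $\psi\in[0,\pi/2)$ with $a(\psi)\ge s$. By Fubini's theorem,
$$\int_0^1w(s)\,ds=\int_0^{\pi/2}a(\psi)\,r\cos\psi\,d\psi=r-\frac12\Big(\frac\pi2-1\Big)=1.$$
This identity is what determines $r$. It shows that $\bar g\in\mathcal C^1$. In the same way, since $q^\circ(0)=0$,
$$u:=\lambda^1-R\bar g=\int_0^1w(s)\,\dot q^\circ(s)\,ds=\int_0^{\pi/2}q^\circ(a(\psi))\,r\cos\psi\,d\psi\ \ge\ 0. \tag{8}$$
The rates $\bar g$ can therefore be used for as long as the overload lasts, and the backlog at time $t$ is $tu$.

**Step 2: the recovery for $T=1$.** Define $\tilde q$ on $[1,\infty)$ by
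$$\tilde q(t(\varphi))=r\sin\varphi\;q^\circ(b(\varphi))+\int_\varphi^{\pi/2}q^\circ(a(\psi))\,r\cos\psi\,d\psi. \tag{9}$$
This function is nonnegative and continuous, and it is locally Lipschitz on $(1,\infty)$. By (8), $\tilde q(1)=u$. For almost every $\varphi$, the derivative of the right side of (9) is
$$r\sin\varphi\;b'\,\dot q^\circ(b)+r\cos\varphi\,\big(q^\circ(b)-q^\circ(a)\big).$$
Divide by $t'(\varphi)$, and use (7) and $b-a=\tan\varphi/(2r)$. This gives
$$\dot{\tilde q}(t(\varphi))=\sin^2\!\varphi\;\dot q^\circ(b)+\cos^2\!\varphi\;\frac1{b-a}\int_a^b\dot q^\circ(s)\,ds.$$
The right side is an average of values of $\dot q^\circ$. By (A1), it has the form $\tilde\lambda-R\tilde g$ with $\lambda^0\le\tilde\lambda\le\lambda^1$ and $\tilde g\in\mathcal C^0$. In particular it is bounded, so $\tilde q$ is Lipschitz. Lemma 2 yields a recovery $q\le\tilde q$ that starts from $u$ at time $1$.

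**Step 3: the waiting time for $T=1$.** We integrate the two terms of (9) over time. By (7), the first contributes
$$\frac r2\int_0^{\pi/2}q^\circ(b(\varphi))\tan^2\!\varphi\,d\varphi=r^2\int_1^\infty q^\circ(s)\,ds.$$
By Tonelli's theorem and (8), the second contributes
$$\int_0^{\pi/2}q^\circ(a(\psi))\,r\cos\psi\,\big(t(\psi)-1\big)\,d\psi=\frac r2\int_0^{\pi/2}q^\circ(a(\psi))\,d\psi-\frac u2=r^2\int_{1/(2r)}^1q^\circ(s)\,ds-\frac u2.$$
The overload phase contributes $u/2$. Adding the three terms gives
$$\int_0^\infty q(t)\,dt\le r^2\int_{1/(2r)}^\infty q^\circ(s)\,ds.$$

**Step 4: general $T$.** Use the trajectory $Tq(t/T)$. It equals $tu$ on $[0,T]$, so the policy is online and static. Its integral is multiplied by $T^2$, which proves (6).

Finally, take $g^\circ$ to be optimal for the chosen metric at duration $1$. Its rescaling is optimal at duration $T$, so (6) bounds the competitive ratio by $r^2$. ∎

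Because (6) holds queue by queue, the same factor applies to every nonnegatively weighted sum or maximum of class delays.

### C. $1\times N$ Networks

A $1\times N$ network has one ingress node and $N$ egress nodes. Class $j$ arrives at rate $\lambda_j$ and must leave through egress node $j$, whose service rate is $\mu_j$. The ingress node activates one link at a time, so its rates satisfy
$$\sum_jp_jg_j\le B,$$
where $B/p_j$ is the capacity of link $j$. The example in Section I has this form.

**Theorem 3.** *For every $\delta>0$, there is a $1\times N$ network satisfying (A1)–(A3) in which every deterministic or randomized online policy has competitive ratio at least $r^2-\delta$, both for $\bar D_{\rm avg}$ and for $\bar D_{\max}$. The overload is a loss of capacity. For $\bar D_{\rm avg}$, the same holds with fixed capacities and a surge in one class.*

*Proof.* **The network.** Let $N\ge2$, $h=\pi/(2N)$ and $\varphi_j=jh$. Set
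$$p_j=\frac1{2\cos\varphi_j},\quad \nu_j=2h\cot^2\varphi_j\quad(1\le j<N),\qquad p_N=\frac1{h^2},\quad\nu_N=\frac{h^4}2.$$
Take any arrival rates $\lambda_j\ge2/h$, the same in both states, and let $\mu_j=\lambda_j+\nu_j$. The budget $B$ is
$$B^0=\sum_jp_j\mu_j\ \text{ in the normal state},\qquad B^1=\sum_jp_j\lambda_j-1\ \text{ in the overload state}.$$
Assumptions (A1)–(A3) hold.

**Online policies.** Take a point of $\mathcal U$, and let $u_j$ be its total over the queues of class $j$. The budget $B^1$ forces $\sum_jp_ju_j\ge1$. The backlog of class $j$ can never fall faster than $\nu_j$. Therefore
$$G(u)\ \ge\ \sum_j\Big(\frac{u_j}2+\frac{u_j^2}{2\nu_j}\Big)\ \ge\ \sum_jp_ju_j-\sum_j\frac{\nu_j}2\Big(p_j-\frac12\Big)^2, \tag{10}$$
where the second step completes the square. In the last sum, term $j<N$ equals $\frac h4\tan^2(\varphi_j/2)$, and term $N$ is at most $1/4$. Since $\tan^2(\varphi/2)$ is increasing,
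$$G^*\ \ge\ 1-\frac14\int_0^{\pi/2}\tan^2\frac\varphi2\,d\varphi-\frac14\ =\ \frac14+\frac\pi8\ =\ \frac r2. \tag{11}$$

**A clairvoyant schedule.** Take $T=1+(N-1)h$. The schedule keeps all backlog at the ingress node, and builds it in one class at a time, in the order $N,N-1,\dots,1$.

- During $[0,1]$, the backlog of class $N$ grows at rate $h^2$.
- Each class $j<N$ then has a turn of length $h$, in which its backlog grows at rate $2\cot\varphi_j$.
- Before its turn, a class has no backlog. After its turn, its backlog falls at rate $\nu_j$ until it is empty.

The link rates $g_j=\lambda_j-\dot q_j$ lie in $[0,\mu_j]$, so they respect the budget $B^0$. They respect $B^1$ exactly when $\sum_jp_j\dot q_j\ge1$. This holds with equality on $[0,1]$, and we now check it on $[1,T]$.

Class $i<N$ takes time $\tan\varphi_i$ to drain, while the overload ends only $(i-1)h$ after its turn. Class $N$ takes time $2/h^2>\pi/2$. So during the turn of class $j<N$, every class $i>j$ is still draining.

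The function $f(\varphi)=\cos\varphi/\sin^2\varphi$ is decreasing, and $p_i\nu_i=hf(\varphi_i)$ for $i<N$. Also
$$p_N\nu_N=\frac{h^2}2\le\frac1{\cos h}-1=\int_{\varphi_{N-1}}^{\pi/2}f.$$
Hence, during the turn of class $j$,
$$\sum_ip_i\dot q_i=\frac1{\sin\varphi_j}-\sum_{i>j}p_i\nu_i\ \ge\ \frac1{\sin\varphi_j}-\int_{\varphi_j}^{\pi/2}f\ =\ 1.$$
The schedule is therefore feasible.

The graph of each backlog is a triangle. Using $\cot\varphi\le1/\varphi$, the waiting times are
$$W_N^\circ=1+\frac{h^2}2,\qquad W_j^\circ=h\cot\varphi_j\,(h+\tan\varphi_j)\le h+\frac hj\quad(j<N).$$
As $N\to\infty$, we have $T\to1+\pi/2=2r$ and $\sum_jW_j^\circ\le2r+o(1)$. Thus
$$W^*\le\frac1{T^2}\sum_jW_j^\circ\le\frac1{2r}+o(1). \tag{12}$$
By Theorem 1(a), (11) and (12), every online policy has ratio at least $r^2-o(1)$ for $\bar D_{\rm avg}$.

**The maximum delay.** The numbers $W_j^\circ$ do not depend on the arrival rates. Choose $\lambda_j=KW_j^\circ$, with $K$ large enough that every $\lambda_j\ge2/h$. The schedule above, and each rescaling of it, then has $\bar D_{\max}=\bar D_{\rm avg}$. Every policy has $\bar D_{\max}\ge\bar D_{\rm avg}$, so the same lower bound follows.

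**A surge.** Keep the budget at $B^0$ in both states. Add a class $0$ with $p_0=1/2$, which is silent in the normal state and arrives at rate $2(B^0-B^1)$ in the overload state. Give it an egress node that can serve this rate. The clairvoyant schedule passes class $0$ without delay, so (12) still holds. For online policies, $\sum_{j\ge0}p_ju_j\ge1$. Class $0$ adds the term $u_0/2=p_0u_0$ to both lower bounds in (10), so (11) still holds. ∎

Theorems 2 and 3 together show that the worst-case price of not knowing the duration is exactly $((\pi+2)/4)^2$.

## IV. Queue-based Min-Delay Policy Design

The static policy depends on $\lambda^1$, which may be unavailable. We now give a policy that uses only the backlog, the elapsed time, the current set $\mathcal C$, a signal that the overload has ended, and the function $V$. The function $V$ depends only on the normal state, so it is known before the overload begins.

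Let $t_k=k^2$ and $\ell_k=t_k-t_{k-1}$. The policy idles until $t_1$. At time $t_k$, it chooses $g$ in the current set $\mathcal C$, subject to $y=q(t_k)-\ell_kRg\ge0$, so as to minimize
$$\begin{cases}\dfrac{t_k}2\,|y|+V(y)&\text{if the overload is in progress,}\\[4pt] V(y)&\text{if it has ended.}\end{cases} \tag{13}$$
It then uses the rates $(\ell_k/\ell_{k+1})g$ until $t_{k+1}$. These rates are feasible whatever arrives, and by (A1) they remain feasible if the overload ends. Each decision is a convex program. During the overload, the policy values a backlog as if it would be held for half the elapsed time and then drained.

In this section, arrivals may fluctuate and may come in batches, while service remains fluid. Let $A^1$ and $A^0$ be nondecreasing vector functions whose increments give the arrivals before and after $T$, respectively. We assume that
$$\frac{A^\sigma(t_k)-A^\sigma(t_{k-1})}{\ell_k}\to\lambda^\sigma,\qquad\sigma=0,1. \tag{14}$$
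For Poisson arrivals, this holds almost surely by Chernoff's bound and the Borel–Cantelli lemma.

**Theorem 4.** *Assume (A1)–(A3) and (14), and fix any initial backlog and any $K\ge1$. As $T\to\infty$, policy (13) satisfies*
$$\int_0^{KT}|q(t)|\,dt\ \le\ (G^*+o(1))\,T^2\ \le\ (r^2+o(1))\,W^*T^2.$$

The integral is truncated because fluctuating arrivals can cause waiting forever, even without overload.

*Proof.* Let $y_k$ be the vector chosen at $t_k$, and let $y_0=q(0)$. Then $q(t_k)$ is $y_{k-1}$ plus the arrivals in $(t_{k-1},t_k]$. The waiting time in this interval is at most $\ell_k|y_{k-1}|+O(\ell_k^2)$. By (14), there are numbers $\theta_k\in[0,1]$ with $\theta_k\to1$ such that
$$A^\sigma(t_k)-A^\sigma(t_{k-1})=\theta_k\ell_k\lambda^\sigma+d_k^\sigma,\qquad d_k^\sigma\ge0,\qquad|d_k^\sigma|=o(\ell_k).$$

**The overload.** While $t_k<T$, the vectors $y_k$ do not depend on $T$. Write $u^*=\lambda^1-Rg^*$ with $g^*\in\mathcal C^1$. The choice $g=\theta_kg^*$ is feasible. It gives $y=y_{k-1}+\ell_kv_k$, where
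$$v_k=\theta_ku^*+d_k^1/\ell_k\ge0,\qquad v_k\to u^*.$$
The objective in (13) equals $t_k^2G(y/t_k)$. By convexity of $G$, for $k\ge2$,
$$t_k\,G(y_k/t_k)\le t_{k-1}\,G(y_{k-1}/t_{k-1})+\ell_k\,G(v_k).$$
Summing and using the continuity of $G$ gives $\limsup_kG(y_k/t_k)\le G^*$.

The vector $y_k$ equals $q(0)$ plus the arrivals up to $t_k$, minus an element of $t_kR\mathcal C^1$. So every limit point of $y_k/t_k$ lies in $\mathcal U$, and therefore in $\mathcal U^*$. Hence $|y_k|/t_k\to|u^*|$ and $V(y_k)/t_k^2\to V(u^*)$.

Let $m$ be the first index with $t_m\ge T$. The waiting time up to $t_m$ is at most $(\frac12|u^*|+o(1))T^2$. Since $|y_m-y_{m-1}|=O(\ell_m)$, Lemma 1 also gives $V(y_m)=(V(u^*)+o(1))T^2$.

**The recovery.** For $k>m$, let $z$ be an optimal recovery from $y_{k-1}$. Let $g$ be $\theta_k$ times its average link rate over $[0,\theta_k\ell_k]$. This choice is feasible and gives $y=z(\theta_k\ell_k)+d_k^0$. The remainder of $z$ is a recovery, so
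$$V(z(\theta_k\ell_k))\le V(y_{k-1})-\theta_k\ell_k|y_{k-1}|+O(\ell_k^2).$$
By Lemma 1, $V(x+d)\le V(x)+(2|x||d|+|d|^2)/(2\varepsilon)$ for $x,d\ge0$. Therefore
$$V(y_k)\le V(y_{k-1})-(1-o(1))\,\ell_k|y_{k-1}|+O(\ell_k^2).$$
Sum over the $k>m$ with $t_{k-1}<KT$. The terms $\ell_k^2$ add up to $O(T^{3/2})$. So the waiting time in these intervals is at most $(V(u^*)+o(1))T^2$.

Adding the two phases proves the first inequality. The second follows from Theorem 2. ∎

## V. Extensions and Discussions

### A. Single-Commodity Networks

Suppose all packets are interchangeable, each node has one queue, and each link has its own capacity, as in the networks analyzed in [1]. Then $\mathcal C^0$ and $\mathcal C^1$ are boxes. In this case, the classical theory of earliest arrival flows implies that knowing the duration does not help.

**Proposition 1.** *If (A1)–(A3) hold and $\mathcal C^0,\mathcal C^1$ are boxes, then $G^*=W^*$.*

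*Proof.* We use the following theorem [7]. In a capacitated network with one source and an ordered list of sinks, some flow maximizes the total inflow to the first $m$ sinks for every $m$ simultaneously.

Take $T=1$. Apply the theorem to the time-expanded graph of Appendix B, with one sink for each step and with a source that offers each vertex its arrivals. Link arcs have the capacities given by the boxes, and storage arcs are unlimited. Leave any unrouted fluid in the queue where it arrived. The resulting trajectory has the least possible total backlog at every grid point. Passing to a limit gives a trajectory $q^\circ$ that minimizes $|q(t)|$ for every $t$.

Let $u=q^\circ(1)$. Every point of $\mathcal U$ can be reached at time $1$, so $u$ has the least norm in $\mathcal U$. Hence $|q^\circ(t)|\ge t|u|$ for $t\le1$. It follows that $W^*\ge\frac12|u|+V(u)\ge G^*$. The reverse inequality is immediate. ∎

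### B. The Role of the Assumptions

Theorem 2 assumes that the normal state is known and that conditions are constant until it returns. Neither assumption can be dropped.

**Proposition 2.** *Over $1\times2$ networks, the best competitive ratio for $\bar D_{\rm avg}$ is unbounded, even with randomization, in each of the following cases.*

*(a) The policy learns the normal state only at time $T$.*

*(b) The normal state is known, but the degraded conditions pass through two known phases.*

*Proof.* Let $\eta>0$ be small, and let $x_j$ be the expected backlog of class $j$ at time $1$.

(a) Take $p=\lambda=(1,1)$ and $T=1$. During the overload, $B=1$ and $\mu=(1,1)$. Afterwards, $B=4$ and $\mu$ is either $(2,1+\eta)$ or $(1+\eta,2)$. Some class has $x_j\ge1/2$. If that class receives the spare rate $\eta$, then $\mathbb E\,W\ge1/(8\eta)$. A policy that knew the normal state would hold back only the other class and pay $1$.

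(b) Take $p=(1,1/\eta)$ and $\lambda=(1,\eta)$. The normal state has $B=4$ and $\mu=(2,\eta+\eta^3)$. Before time $T$ we have $\mu=\lambda$, so the backlog of a class cannot fall. The budget is $B=1$ until time $1$, and a partial repair then raises it to $B=2$. The first phase forces $x_1+x_2/\eta\ge1$.

If $x_2\ge\eta/2$, take $T=1$. Then $\mathbb E\,W\ge1/(8\eta)$, while holding back only class $1$ costs $1$. Otherwise $x_1\ge1/2$, and we take $T=\eta^{-2}$. Then $\mathbb E\,W\ge(T-1)/2$, while holding back only class $2$ costs at most $\eta T+1/(2\eta)=3/(2\eta)$. In both cases the ratio is at least of order $1/\eta$. ∎

Part (a) applies to every policy whose decisions during the overload ignore the normal state. These include the rate-proportional, queue-proportional, backpressure and max-link-rate policies. A bounded ratio requires the policy to account for how quickly each backlog can later be drained, which is the role of $V$ in (2) and (13).

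## VI. Conclusion and Future Work

We studied a single overload with constant conditions and unknown duration, in an initially empty fluid network with a known normal state. Static link rates are the best online response for average delay. They come within a factor $((\pi+2)/4)^2$ of the clairvoyant optimum in every such network, and this factor is exact.

Two questions remain open. Our lower bound uses traffic that continues after the overload. If all arrivals stop at $T$ and capacities never change, Theorem 2 still applies, but we do not know the exact constant. We also assumed separate queues for the classes, and do not know what can be guaranteed when classes with different destinations must share first-come-first-served buffers.

## Appendix

### A. Proof of Lemma 1

By (A3), the backlog can move from $x$ to $0$ along a straight line at speed $\varepsilon$ and then stay there. Hence $V(x)\le|x|^2/(2\varepsilon)$.

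Averaging recoveries shows that $V$ is convex, and rescaling them gives $V(\alpha x)=\alpha^2V(x)$. Thus $\sqrt V$ is the gauge of the convex set $\{x\ge0:V(x)\le1\}$, and so it is subadditive.

Compactness of trajectories and Fatou's lemma show that the minimum is attained and that $V$ is lower semicontinuous. For upper semicontinuity, let $x_k\to x$ with $x_k\ge0$. Choose $\theta_k\in[0,1]$ with $\theta_k\to1$ and $x_k\ge\theta_kx$. Then
$$\sqrt{V(x_k)}\le\theta_k\sqrt{V(x)}+\frac{|x_k-\theta_kx|}{\sqrt{2\varepsilon}}\to\sqrt{V(x)}.\qquad∎$$

### B. Proof of Lemma 2

Take the initial time to be $0$. Fix an integer $k$, and divide $[0,k]$ into steps of length $1/k$. The *time-expanded graph* has a vertex for each queue in each step. Each link gives an arc within each step, and a storage arc joins each vertex to the same queue in the next step. Links that leave the network, and the storage arcs of the last step, lead to a sink.

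Put on each link arc the integral of its rate under $\tilde g$ over the step. Put on each storage arc the value of $\tilde q$ in that queue at the end of the step. This is a nonnegative flow. Its supply at each vertex is the integral over the step of the corresponding component of $\tilde\lambda$, plus the initial backlog in the first step.

Decompose the flow into cycles and paths to the sink, and discard the cycles. Since $\tilde\lambda\ge\lambda^0$, we can scale down the paths from each vertex until its supply corresponds to the arrival rates $\lambda^0$ and the same initial backlog. No arc flow increases.

Now run each link at a constant rate within each step, so that it carries its new arc flow. These rates lie in $\mathcal C^0$, because that set is convex, closed, and closed downward. The resulting backlog $q^{(k)}$ is linear on each step and satisfies $0\le q^{(k)}\le\tilde q$ at the grid points. It is therefore a trajectory of the normal state on $[0,k]$.

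As $k\to\infty$, a subsequence converges locally uniformly to a recovery $q$ with $q(0)=\tilde q(0)$ and $q\le\tilde q$. ∎
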